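# ASSOCIATION OF INDEPENDENT LOG CONCAVE VARIABLES UNDER LINEAR CONSTRAINTS, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent random variables with log concave Lebesgue densities, conditioned on $A\mathbf X=b$, where $A$ is any real matrix. A circuit is a nonzero solution of $Ac=0$ with minimal support. We prove that two square integrable functions of $\mathbf X$ have nonnegative conditional covariance if, along each circuit, they are monotone in the same sense or one of them is constant.

It follows that given linear statistics are conditionally associated (negatively associated) for all such densities if and only if their conditional covariances are nonnegative (nonpositive) for all independent normal variables. It also follows that the conditional laws at $b$ and $b'$ can be coupled so that the difference lies in the convex hull of the basic solutions of $Av=b'-b$. For a single sum, these results reduce to theorems of Joag-Dev and Proschan and of Efron. Applications are made to arrays with fixed margins, integrated random walks, posterior distributions and Pitman estimators. The corresponding statements for integer valued variables are false for general $A$.

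*AMS subject classifications.* Primary 60E15; secondary 62H05, 52A40.

*Key words and phrases.* Association, negative association, log concavity, Efron's theorem, circuits, localization, elemental regression.

## 1. Introduction and summary.

Random variables $T_1,\dots,T_k$ are *associated* (Esary, Proschan and Walkup, 1967) if any two increasing functions of them have nonnegative covariance. They are *negatively associated* (NA) if increasing functions of disjoint subfamilies have nonpositive covariance.

Joag-Dev and Proschan (1983) treat two situations in which conditioning creates such dependence. In their Theorem 2.8, which rests on Efron (1965), the variables have arbitrary log concave (PF$_2$) densities, one sum is fixed, and NA results. In their Section 3.5, all the margins of a table are fixed and dependence of both signs appears, but the distribution is a special one. This suggests a question: *when independent PF$_2$ variables are conditioned on an arbitrary system of linear statistics, what dependence is forced by the constraints alone?*

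For association and NA of linear statistics, the answer is that the normal distributions decide (Theorem 2.7). This comes from a covariance inequality valid for every constraint matrix (Theorem 2.3). The same inequality extends Efron's theorem from a sum to any vector of linear statistics (Theorem 2.9).

Earlier results of this type require special constraints. With no constraint, Theorem 2.3 is the inequality for concordant functions of independent variables (Harris, 1960; Lehmann, 1966), which does not need log concavity. When the conditional density is multivariate totally positive, association follows from Fortuin, Kasteleyn and Ginibre (1971) and Karlin and Rinott (1980). Extensions involving one additive constraint are given by Pilipczuk and Wojtaszczyk (2008) and by Saumard and Wellner (2018). For discrete variables, NA survives conditioning in strongly Rayleigh measures (Borcea, Brändén and Liggett, 2009) and in competing urn models (Kahn and Neiman, 2012; Chan, 2025). Those discrete results neither contain ours nor follow from them. We know of no earlier inequality covering all matrices and all PF$_2$ densities.

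Circuits are familiar from two related problems. Weighted least squares solutions, and hence normal conditional means, are averages of basic solutions (Jacobi, 1841; Ben-Tal and Teboulle, 1990). Also, the response of an optimal network flow to a change of parameter is governed by the cycles of the network (Gale and Politof, 1981; Granot and Veinott, 1985). Our results show that circuits control the whole conditional law in a similar way.

The proof borrows two ideas. From Lovász and Simonovits (1993) we take the reduction to a minimal counterexample by repeated cutting, although we cut only along coordinate hyperplanes. From Feder and Mihail (1992) we take the search for a coordinate whose covariances with the two functions have suitable signs. An integration by parts along a circuit shows that the search must succeed.

Section 3 contains applications. Among them, an integrated random walk with PF$_2$ increments remains associated when its final height and slope are fixed. Also, for symmetric PF$_2$ errors, the Pitman estimator of $p$ regression coefficients is a weighted average of the exact fits through $p$ observations.

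Two elementary identities will be needed. If $B$ is an event of probability $\pi\in(0,1)$, then

$$\operatorname{Cov}(V,W)=\pi\operatorname{Cov}(V,W\mid B)+(1-\pi)\operatorname{Cov}(V,W\mid B^c)+\frac{\operatorname{Cov}(V,1_B)\operatorname{Cov}(W,1_B)}{\pi(1-\pi)}. \tag{1.1}$$

If $Y$ takes values in $[p,q]$ and $h$ is continuously differentiable, then Fubini's theorem gives

$$\operatorname{Cov}\{V,h(Y)\}=\int_p^q h'(s)\operatorname{Cov}(V,1_{\{Y>s\}})\,ds. \tag{1.2}$$

All functions are Borel, and "increasing" is meant in the weak sense. Lebesgue measure on an affine space has the dimension of that space; on a single point it is the unit mass.

## 2. Theoretical results.

Fix a real matrix $A$ with $n$ columns, and put $L=\ker A$ and $H_b=\{x:Ax=b\}$.

**DEFINITION 2.1.** *Weights* are log concave functions $w_1,\dots,w_n:R\to[0,\infty)$. A vector $b$ is *admissible* if $\prod_i w_i(x_i)$ has a finite nonzero integral with respect to Lebesgue measure on $H_b$. In that case $\mu_b$ denotes the probability measure on $H_b$ with density proportional to this product.

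If the weights are the densities of independent variables, then almost every value of $A\mathbf X$ is admissible, and $\mu_b$ is the conditional law of $\mathbf X$ given $A\mathbf X=b$. In general the individual weights need not be integrable. Being log concave, $\mu_b$ has all moments.

**DEFINITION 2.2.** A *circuit* is a nonzero vector of $L$ whose support is minimal under inclusion. Functions $f,g$ on $H_b$ are *concordant* if, for every circuit $c$,

$$\{f(x+sc)-f(x)\}\{g(y+tc)-g(y)\}\ge0\qquad (x,y\in H_b;\ s,t>0). \tag{2.1}$$

Equivalently, along each circuit either both functions increase, or both decrease, or one of them is constant. The alternative may vary from one circuit to another.

We recall two standard facts about circuits (Rockafellar, 1969).

**PROPERTY P$_1$.** A vector of $L$ supported within the support of a circuit $c$ is a multiple of $c$.

Otherwise a combination of the two vectors would be nonzero and have smaller support than $c$. In particular, there are finitely many circuits up to scale.

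**PROPERTY P$_2$.** For every nonzero $a\in L$ there is a circuit $c$ such that $c_ia_i>0$ whenever $c_i\ne0$.

PROOF. Among the nonzero vectors of $L$ with this sign property, choose $c$ with smallest support. Suppose a nonzero $c'\in L$ has support strictly inside that of $c$. Let $t$ be a number of least modulus among the ratios $c_i/c_i'$ with $c_i'\neq0$. Then $c-tc'$ is nonzero, has the sign property, and has smaller support than $c$, a contradiction. □

By induction on the size of the support, P$_2$ also shows that the circuits span $L$.

**THEOREM 2.3.** *Let the weights be log concave, let $b$ be admissible, and let $\mathbf X$ have law $\mu_b$. If $f$ and $g$ are concordant and square integrable, then*

$$\operatorname{Cov}\{f(\mathbf X),g(\mathbf X)\}\ge0.$$

The proof uses three lemmas. Call the weights *regular* if each $w_i$ equals $e^{-U_i}$ on a compact interval $J_i$ and vanishes elsewhere, where $U_i$ is twice continuously differentiable near $J_i$ and $U_i''>0$.

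**LEMMA 2.4.** *If $b$ and $b'$ are admissible, then $\mu_b$ and $\mu_{b'}$ can be approximated simultaneously, in total variation, by the laws arising from regular weights.*

PROOF. Suppose first that the $i$th coordinate vanishes on $L$. It is then constant on $H_b$ and on $H_{b'}$. Neither law changes if we replace $w_i$ by $e^{-x^2}$ on an interval containing both constants.

For every other $i$, the sets $\{x_i=s\}$ are null in $H_b$ and $H_{b'}$. Restrict $w_i$ to compact intervals exhausting the interior of $\{w_i>0\}$. The resulting laws converge by monotone convergence. On each such interval, $-\log w_i$ is a uniform limit of smooth functions with strictly positive second derivative, obtained by mollifying and adding $\varepsilon x^2$. □

For the next two lemmas, fix regular weights and an admissible $b$, and put $U(x)=\sum_i U_i(x_i)$ and $Q_0=\prod_i J_i$. A *box* is a set $Q=\prod_i[p_i,q_i]\subset Q_0$ that meets $H_b$; we allow $p_i=q_i$.

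Given a box, let $P=Q\cap H_b$ and let $K$ be the affine hull of $P$. Let $\mu_Q$ be the law on $P$ with density proportional to $e^{-U}$ with respect to Lebesgue measure on $K$. Thus $\mu_{Q_0}=\mu_b$. Expectations and covariances under $\mu_Q$ carry the subscript $Q$.

Call the index $i$ *free* if $x_i$ is not constant on $P$. At a relative interior point of $P$, every free coordinate lies strictly between $p_i$ and $q_i$. Hence $K$ is a translate of

$$M=\{c\in L: c_i=0\text{ for every } i \text{ that is not free}\},$$

and

$$P=\{y\in K: p_i\le y_i\le q_i\text{ for all free } i\}. \tag{2.2}$$

The next lemma says that no extra density factor appears when boxes collapse to a lower dimension.

**LEMMA 2.5.** *If boxes $Q_k$ decrease to $Q$, then $Q$ is a box and $\mu_{Q_k}\to\mu_Q$ weakly.*

PROOF. The nonempty compact sets $P_k=Q_k\cap H_b$ decrease to $P=Q\cap H_b$, so $P$ is nonempty. Since $e^{-U}$ is continuous and strictly positive, it suffices to prove convergence of the uniform laws. Let $K$, $M$ and the free indices be those of $Q$.

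Write a uniform point of $P_k$ as $y+z$, with $y\in K$ and $z\in L\cap M^\perp$. By compactness, $|z|\le\delta_k$ for constants $\delta_k\to0$. The affine hull of $P_k$ contains $K$. Therefore, given $z$, the point $y$ is uniform on

$$S_{k,z}=\{y\in K:y+z\in Q_k\}.$$

The coordinates that are not free are constant on $K+z$. So whenever $S_{k,z}$ is nonempty, it is defined by the constraints on the free coordinates alone.

Let $P^{\varepsilon}$ be the set (2.2) with $p_i-\varepsilon$ and $q_i+\varepsilon$ in place of $p_i$ and $q_i$. There are constants $\varepsilon_k\to0$ such that every nonempty $S_{k,z}$ satisfies

$$P^{-\varepsilon_k}\subset S_{k,z}\subset P^{\varepsilon_k}.$$

Level sets of free coordinates are null in $K$, so the volumes of both bounding sets tend to the volume of $P$, which is not zero. Hence the law of $y$ tends in total variation to the uniform law on $P$. Since $z\to0$, the lemma follows. □

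Call a box *tight* if each $[p_i,q_i]$ is exactly the range of $x_i$ on $P$. Write $\partial_c$ for the derivative along $c$.

**LEMMA 2.6.** *Let $Q$ be tight, let $\phi$ be continuously differentiable on $H_b$, and let $c\in M$ be nonzero. Suppose that*

$$c_i\operatorname{Cov}_Q(\phi,1_{\{X_i>s\}})>0\quad\text{whenever } c_i\ne0 \text{ and } p_i<s<q_i. \tag{2.3}$$

*Then $E_Q\,\partial_c\phi>0$.*

PROOF. We may assume $E_Q\phi=0$. Apply the divergence theorem in $K$ to the vector field $\phi e^{-U}c$ on the polytope $P$:

$$\int_P(\partial_c\phi)e^{-U}=\sum_i c_i\int_P\phi\,U_i'(x_i)e^{-U}+\sum_F(c\cdot\nu_F)\int_F\phi e^{-U}. \tag{2.4}$$

Here $F$ runs over the facets of $P$, and $\nu_F\in M$ is the outer unit normal. The first sum is strictly positive by (1.2), (2.3) and $U_i''>0$. It remains to show that each term of the second sum is nonnegative.

By (2.2), a facet $F$ lies in $\{x_i=q_i\}$ or in $\{x_i=p_i\}$ for some free $i$. Let $u\ne0$ be the orthogonal projection of the $i$th unit vector on $M$, so that $c\cdot u=c_i$.

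In the first case $\nu_F=u/|u|$. The slab $\{q_i-\varepsilon<x_i\le q_i\}$ has thickness $\varepsilon/|u|$ in $K$, so

$$(c\cdot\nu_F)\int_F\phi e^{-U}=\lim_{\varepsilon\downarrow0}\frac{c_i}{\varepsilon}\int_{P\cap\{x_i>q_i-\varepsilon\}}\phi e^{-U}\ge0$$

by (2.3). In the second case $\nu_F=-u/|u|$. Since $\int_P\phi e^{-U}=0$, we obtain

$$(c\cdot\nu_F)\int_F\phi e^{-U}=-\lim_{\varepsilon\downarrow0}\frac{c_i}{\varepsilon}\int_{P\cap\{x_i\le p_i+\varepsilon\}}\phi e^{-U}=\lim_{\varepsilon\downarrow0}\frac{c_i}{\varepsilon}\int_{P\cap\{x_i>p_i+\varepsilon\}}\phi e^{-U}\ge0.\quad\square$$

PROOF OF THEOREM 2.3. Monotonicity and constancy along a direction are preserved by truncation, and by convolution with a smooth probability density on $L$. Truncations converge in $L^2(\mu_b)$, and mollifications of a bounded function converge boundedly almost everywhere on $H_b$. We may therefore assume that $f$ and $g$ are bounded and smooth. By Lemma 2.4 we may also assume that the weights are regular.

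Suppose that $\gamma=\operatorname{Cov}_{Q_0}(f,g)<0$, and let $\mathcal S$ be the family of boxes with $\operatorname{Cov}_Q(f,g)\le\gamma$. The intersection of a chain in $\mathcal S$ is the intersection of a decreasing sequence from that chain, namely one along which the sum of the side lengths tends to its infimum. By Lemma 2.5, this intersection belongs to $\mathcal S$. Zorn's lemma now gives a box $Q\in\mathcal S$ that is minimal under inclusion.

This box is tight, because the smallest box containing $P$ defines the same law. It has at least one free index, because $\gamma<0$.

For free $i$ and $p_i<s<q_i$, put

$$F_i(s)=\operatorname{Cov}_Q(f,1_{\{X_i>s\}}),\qquad G_i(s)=\operatorname{Cov}_Q(g,1_{\{X_i>s\}}).$$

The hyperplane $x_i=s$ cuts $Q$ into two smaller boxes $Q^+$ and $Q^-$, each meeting $P$ in a set of full dimension in $K$. Thus $\mu_{Q^+}$ and $\mu_{Q^-}$ are the conditional laws of $\mu_Q$ on the two sides. By minimality,

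$$\operatorname{Cov}_{Q^\pm}(f,g)>\gamma\ge\operatorname{Cov}_Q(f,g).$$

Identity (1.1) therefore gives

$$F_i(s)G_i(s)<0\qquad(p_i<s<q_i). \tag{2.5}$$

Since $X_i$ has no atoms, $F_i$ and $G_i$ are continuous. Hence $F_i$ has a constant sign $\sigma_i=\pm1$ on $(p_i,q_i)$, and $G_i$ has the sign $-\sigma_i$.

Now consider the vector

$$a=E_Q\{(f-E_Qf)(\mathbf X-E_Q\mathbf X)\}\in M.$$

By (1.2), for free $i$ the coordinate $a_i=\int_{p_i}^{q_i} F_i(s)\,ds$ is nonzero and has sign $\sigma_i$. Property P$_2$ gives a circuit $c$, supported on free indices, whose nonzero coordinates have the signs $\sigma_i$. In particular $c\in M$.

For this $c$, both $\phi=f$ and $\phi=-g$ satisfy (2.3). Lemma 2.6 yields

$$E_Q\,\partial_cf>0>E_Q\,\partial_cg.$$

So $\partial_cf(x)>0>\partial_cg(y)$ at some points $x,y\in H_b$, contradicting (2.1). □

We can now answer the question of Section 1.

**THEOREM 2.7.** *Let $T_1,\dots,T_k$ be linear functions on $R^n$. The following are equivalent.*

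(a) *For all log concave weights and all admissible $b$, the variables $T_j(\mathbf X)$ are associated under $\mu_b$.*

(b) *Whenever the $X_i$ are independent centered normal variables, $\operatorname{Cov}(T_j,T_l\mid A\mathbf X=0)\ge0$ for all $j\ne l$.*

(c) *$T_j(c)T_l(c)\ge0$ for every circuit $c$ and all $j\ne l$.*

*The equivalence also holds with* NA *in* (a) *and with the inequalities in* (b) *and* (c) *reversed.*

PROOF. In both versions (a) clearly implies (b).

Assume (b), and let $c$ be a circuit with support $S$. Give $X_i$ variance $1$ for $i\in S$ and variance $\varepsilon$ otherwise. The conditional law is normal on $L$, with precision form

$$|x|^2+(\varepsilon^{-1}-1)\sum_{i\notin S}x_i^2.$$

By P$_1$, the last sum vanishes on $L$ exactly at the multiples of $c$. As $\varepsilon\to0$, the covariance operator therefore tends to the orthogonal projection on $c$. Thus

$$\operatorname{Cov}(T_j,T_l\mid A\mathbf X=0)\to T_j(c)T_l(c)/|c|^2, \tag{2.6}$$

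and (c) follows.

Assume (c) in the positive version. Along any circuit the $T_j$ all increase or all decrease. Any two increasing functions of them are then concordant, and Theorem 2.3 gives (a).

In the negative version, at most two of the numbers $T_j(c)$ are nonzero, and if two are, they have opposite signs. Let $f$ and $g$ be increasing functions of disjoint subfamilies. If neither is constant along $c$, then each subfamily contains exactly one of these two statistics, so $f$ and $g$ are monotone along $c$ in opposite senses. Hence $f$ and $-g$ are concordant, and Theorem 2.3 applies again. □

For $A=(1,\dots,1)$, the circuits are the multiples of differences of two unit vectors. Taking $T_j=X_j$ recovers Theorem 2.8 of Joag-Dev and Proschan (1983) for densities.

The size of regression coefficients is also controlled.

**COROLLARY 2.8.** *Let $S$ and $T$ be linear functions, with $T$ not identically zero on $L$. For log concave weights and admissible $b$, the moments under $\mu_b$ satisfy*

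$$\min_c\frac{S(c)}{T(c)}\le\frac{\operatorname{Cov}(S,T)}{\operatorname{Var}T}\le\max_c\frac{S(c)}{T(c)},$$

*where $c$ runs over the circuits with $T(c)\ne0$. Both bounds are best possible.*

PROOF. If $\kappa$ is the maximum, then $T$ and $\kappa T-S$ are concordant, which gives the upper bound. Replace $S$ by $-S$ for the lower bound. The limit (2.6) shows that neither can be improved. □

We turn to the dependence of $\mu_b$ on $b$. A solution $v$ of $Av=\delta$ is *basic* if the columns of $A$ indexed by its support are linearly independent. There are finitely many basic solutions.

**THEOREM 2.9.** *Let the weights be log concave, and let $b$ and $b'$ be admissible. There are random vectors $\mathbf X$ and $\mathbf X'$, with laws $\mu_b$ and $\mu_{b'}$, such that $\mathbf X'-\mathbf X$ lies almost surely in the convex hull of the basic solutions of $Av=b'-b$.*

PROOF. We may assume $\delta=b'-b\ne0$. Let $C$ be the convex cone generated by the basic solutions. It is closed and contains no line, so $x'-x\in C$ defines a closed partial order on $R^n$. The set $C\cap\{v:Av=\delta\}$ is the convex hull in the statement.

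We use Strassen's (1965) theorem in the form given by Kamae, Krengel and O'Brien (1977): for a closed partial order on a Polish space, laws $\mu$ and $\mu'$ have an ordered coupling if $\mu(D)\le\mu'(D)$ for every closed increasing set $D$. In our case, the indicator of a nonempty such set is the limit of the continuous increasing functions $\{1-k\operatorname{dist}(x,D)\}_+$. It therefore suffices to prove

$$\int f\,d\mu_b\le\int f\,d\mu_{b'} \tag{2.7}$$

for bounded continuous $f$ that increase along every basic solution. By Lemma 2.4 we may take the weights to be regular.

By convexity of $Q_0$, each $b+t\delta$ with $0\le t\le1$ is admissible. Put $m(t)=\int f\,d\mu_{b+t\delta}$. Coordinates that vanish on $L$ stay within their intervals $J_i$ for all these $t$, and level sets of the other coordinates are null. Dominated convergence thus shows that $m$ is continuous on $[0,1]$.

Let $0\le t_1<s<t_2\le1$. Adjoin a variable $T$ with weight $1_{[t_1,t_2]}$, and impose the constraint $A\mathbf X-T\delta=b$. Given $T=t$, the law of $\mathbf X$ is $\mu_{b+t\delta}$.

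A circuit of the enlarged system either has last coordinate zero or is a multiple of $(v,1)$ with $v$ basic. Hence $f(\mathbf X)$ and $1_{\{T>s\}}$ are concordant. By Theorem 2.3, the average of $m$ over $[t_1,s]$ is at most its average over $[s,t_2]$. Both averages are weighted by the normalizing constant of $\mu_{b+t\delta}$.

Apply this to consecutive intervals of length $1/N$. The average of $m$ over $[0,1/N]$ is then at most its average over $[1-1/N,1]$. Letting $N\to\infty$ gives (2.7). □

For $A=(1,\dots,1)$ and $b'>b$, the basic solutions are $b'-b$ times the unit vectors. The conclusion is then $\mathbf X'\ge\mathbf X$ coordinatewise, which is Efron's theorem.

**REMARK 2.10.** Log concavity cannot be dropped. Suppose that $X_1$ has a density $w$ that is smooth and nonzero near $b$, with $(\log w)''(b)>0$. Let $X_2$ and $X_3$ be uniform on $[-\varepsilon,\varepsilon]$, the three variables being independent. Given $X_1+X_2+X_3=b$, the pair $(X_2,X_3)$ has density proportional to $w(b-x_2-x_3)$. For small $\varepsilon$ this is strictly totally positive of order two. Hence the conditional covariance of $X_2$ and $X_3$ is strictly positive, although $X_2$ and $-X_3$ are concordant.

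**REMARK 2.11.** Nor can densities be replaced by probability functions on the integers. Let $X_1,X_2,X_3$ be independent fair Bernoulli variables, conditioned on $X_1+X_2+2X_3=2$. Then $X_1=X_2$ is nondegenerate, although $X_1$ and $-X_2$ are concordant.

## 3. Applications.

**3.1. Arrays with fixed margins.** Let the entries $X_{ij}$ of a two-way array be independent with PF$_2$ densities, and fix all row and column sums.

A nonzero array with zero margins has at least two nonzero entries in every row or column that its support meets. Its support therefore contains a cycle of cells, and the circuits are the multiples of arrays with alternating entries $\pm1$ on a cycle. Such a circuit meets a row in no cell or in two cells of opposite sign. By Theorem 2.7, each row is NA, and so is each column.

On the other hand, if there are at least three rows and three columns, then

$$\begin{pmatrix}1&0&-1\\0&-1&1\\-1&1&0\end{pmatrix},$$

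padded with zeros, is a circuit. So $X_{11}$ and $X_{22}$ are negatively correlated for some normal array. Of the two properties stated for contingency tables by Joag-Dev and Proschan (1983, Section 3.5), NA of rows thus holds for all PF$_2$ densities, while association of the diagonal does not. For uniform permutation matrices, the latter was proved by Fishburn, Doyle and Shepp (1988).

**3.2. Weighted loads with capacities.** In the same array, fix only the row sums. Let

$$T_j=\sum_i a_{ij}X_{ij},$$

where the $a_{ij}>0$ are arbitrary. One may think of job $i$ being divided among machines, with machine $j$ needing time $a_{ij}$ per unit of that job. *The loads $T_j$ are* NA *given any event $\{T_j\in I_j\text{ for all }j\}$ of nonzero probability, where the $I_j$ are intervals.*

PROOF. Adjoin the $T_j$ as variables with weights $1_{I_j}$. There is now one equation for each row and one for each column.

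Suppose a circuit involves $e$ cells, $k$ loads and $v$ equations. Regard the equations as vertices and the cells as edges. By minimality this graph is connected, so $e\ge v-1$. The $e+k$ columns of the constraint matrix form a minimal dependent set of rank at most $v$, so $e+k\le v+1$. Hence $k\le2$.

If $k=2$, the graph is a tree. Every equation involved must contain at least two variables of the circuit, so the tree is a path joining the two column vertices whose loads occur. The path has an even number of cells, with alternating signs, and each load has the sign of its adjacent cell. The two loads therefore have opposite signs, and Theorem 2.7 applies. □

**3.3. Fixed moments and integrated random walks.** Let $t_1<\dots<t_n$ and $1\le p<n$. Condition independent variables with PF$_2$ densities on the $p$ statistics

$$\sum_i t_i^{\,r}X_i,\qquad r=0,\dots,p-1.$$

Any $p$ columns of the constraint matrix are independent. A circuit is therefore supported on a set $S$ of $p+1$ indices, and up to scale it is given by

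$$c_i=\prod_{j\in S,\ j\ne i}(t_i-t_j)^{-1},\qquad i\in S.$$

These coefficients alternate in sign, and $\sum_i c_i\varphi(t_i)$ is a divided difference of $\varphi$ of order $p$. Theorem 2.7 gives dependence of both kinds in the same model.

(a) *Each pair of neighbors $X_i,X_{i+1}$ is* NA.

(b) *Any finite family of statistics $\sum_i\varphi(t_i)X_i$ is associated, provided that each $\varphi$ has nonnegative divided differences of order $p$.*

For example, take $p=2$ and $t_i=i$. The heights of the integrated random walk are $h_k=\sum_i(k-i)_+X_i$, and the conditioning fixes its final height and slope. Since $(k-t)_+$ is convex in $t$, *the heights are associated*.

The joint density of the heights need not be multivariate totally positive. Already for standard normal increments and $n\ge5$, the precision matrix of the unconstrained heights has strictly positive entries at distance two from the diagonal.

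**3.4. Posterior distributions.** Let $Z$ be an $n\times p$ matrix of rank $p$ with rows $z_i$. Suppose that $\beta\in R^p$ has a probability density proportional to

$$\prod_{i=1}^n w_i(z_i\cdot\beta), \tag{3.1}$$

with each $w_i$ log concave. This covers proper posteriors under a flat prior in logistic, probit and log-linear Poisson regression. It also covers the uniform law on any full-dimensional polytope.

Choose $A$ with kernel equal to the column space of $Z$. Then $Z\beta$ has law $\mu_0$. If $Zu$ is a circuit, P$_1$ shows that $u$ is orthogonal to $p-1$ linearly independent rows of $Z$. Call such a direction $u$ *elemental*. By Theorem 2.3, *square integrable functions of $\beta$ that satisfy* (2.1) *along all elemental directions have nonnegative covariance.*

Consider in particular a polynomial predictor $\eta(t)=\sum_{j=0}^{p-1}\beta_jt^j$, so that $z_i\cdot\beta=\eta(t_i)$. An elemental direction is a polynomial whose roots are $p-1$ distinct design points. It has constant sign between consecutive design points. If the design points are nonnegative, its coefficients alternate weakly in sign. Theorem 2.7 gives the following for every law of the form (3.1).

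(a) *The values $\eta(s_1),\dots,\eta(s_k)$ are associated if the $s_j$ lie in an interval with no design point in its interior.*

(b) *If all $t_i\ge0$, then $\beta_0,-\beta_1,\beta_2,-\beta_3,\dots$ are associated.*

**3.5. Pitman estimators.** Consider the model $y=Z\beta+\epsilon$, where $Z$ is as above and the errors are independent with PF$_2$ densities $w_i$. Let $\pi_y$ be the law with density proportional to $\prod_i w_i(y_i-z_i\cdot\beta)$, defined whenever this product has nonzero integral. The Pitman estimator $\hat\beta(y)$ is the mean of $\pi_y$.

For a set $B$ of $p$ observations with $Z_B$ nonsingular, $Z_B^{-1}y_B$ is the exact fit through those observations. *Whenever $\pi_y$ and $\pi_{y'}$ are defined, they have a coupling $(\beta,\beta')$ such that*

$$\beta'-\beta\in\operatorname{conv}\{Z_B^{-1}(y'-y)_B:\ Z_B\text{ nonsingular}\}\quad\text{almost surely.} \tag{3.2}$$

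PROOF. With $A$ as in Section 3.4, the residual vector $y-Z\beta$ has law $\mu_{Ay}$ when $\beta$ has law $\pi_y$. Put $d=y'-y$. Every solution of $Av=Ad$ has the form $v=d-Zu$.

If $v$ is basic, no nonzero vector in the column space of $Z$ is supported within the support of $v$. The rows $z_i$ with $v_i=0$ therefore have rank $p$, and $u=Z_B^{-1}d_B$ for some $B$. Since $Z$ is injective, Theorem 2.9 gives (3.2). □

Taking expectations shows that $\hat\beta(y')-\hat\beta(y)$ lies in the same convex hull. If the error densities are symmetric about zero, then $\hat\beta(0)=0$, and so

$$\hat\beta(y)\in\operatorname{conv}\{Z_B^{-1}y_B:\ Z_B\text{ nonsingular}\}.$$

For normal errors this is the conclusion of Jacobi's theorem on least squares. It thus holds for all independent symmetric PF$_2$ errors, whether or not they are identically distributed.
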